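# Near-Optimal Utility in Degree-Limited Satellite Networks with Non-Interfering Links and Few Rounds of Local Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

The Degree-Limited Scheduling Algorithm (DLSA) of Li, Liu, Yuan, Hu and Duan stabilizes a satellite network with utility gap $O(1/V)$, provided that a network-wide link selection problem is solved exactly in every slot. We remove this requirement for non-interfering links whose states are i.i.d. over slots and arbitrarily correlated across links. Our Round-Limited Scheduling Algorithm (RLSA) keeps stability and the $O(1/V)$ gap, uses no statistics, and exchanges messages only between neighbors. If each satellite sees at most $\Delta$ others, RLSA needs $O(V\log^2\Delta)$ rounds per slot on bipartite visibility graphs. On arbitrary graphs it needs $V^{2+o(1)}\log\Delta$ rounds, with unrestricted message size. Neither bound depends on the network size. The best earlier bounds of this kind known to us are quadratic and cubic in $V$, respectively. A ring network shows that the linear dependence is optimal for bipartite graphs in the worst case. The optimal exponent for arbitrary graphs remains open.

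## 1. Introduction

A satellite with a few directional antennas can serve only some of its visible neighbors, and a link works only when both ends select it. Li et al. [1] study flow control, routing and power allocation under this constraint. Their main theorem states that DLSA is mean rate stable and has utility at least $U^*-B/V$, where $U^*$ is the optimum and $B$ is a constant.

The theorem assumes a maximum-weight link selection in every slot. It is suggested in [1] that neighbor information suffices when links do not interfere. However, the degree limit itself couples distant links, and Section 5 shows that no fixed number of message rounds suffices. Since link states are redrawn in every slot, this coordination must also be repeated in every slot. We therefore ask how many rounds per slot are needed to lose only a fraction $\varepsilon$ of the utility.

It is known that approximate max-weight scheduling yields approximate utility [2], [3], and several approximations are available. [4] uses $O(1/\varepsilon)$ rounds, but it improves the previous slot's schedule and assumes fixed link rates. [5] partitions graphs that have special geometry. [6] handles all graphs in $\tilde O(\varepsilon^{-1}\log N)$ rounds, which grows with the number $N$ of nodes and is preferable to our bounds when $N$ is small enough. [7] treats weighted bipartite matching in $O(\varepsilon^{-2}\log(\Delta W)+\varepsilon^{-1}(\log^2\Delta+\log^*N))$ rounds, where $W$ is the ratio of the extreme weights. [8] treats weighted matching in arbitrary graphs in $\tilde O(\varepsilon^{-3}\log\Delta)$ rounds, plus terms depending on the failure probability.

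We lower both exponents of $1/\varepsilon$, for arbitrary weights and any number of antennas. Our link selections are approximate in expectation, which is enough for the utility guarantee.

| Visibility graph | Earlier dependence on $\varepsilon$ | Rounds of RLSA | Lower bound |
|---|---|---|---|
| Bipartite | $\varepsilon^{-2}$ [7] | $O(\varepsilon^{-1}\log^2\Delta)$ | $\Omega(\varepsilon^{-1})$ |
| Arbitrary | $\varepsilon^{-3}$ [8] | $\varepsilon^{-2-o(1)}\log\Delta$ | $\Omega(\varepsilon^{-1})$ |

The bipartite bound comes from a local primal-dual iteration whose relative error after $I$ steps is $O(\log\Delta/I)$. It adapts area convexity [9], which was applied to streaming matching in [10], and uses optimistic updates [11]. The subsequent rounding is a randomized form of that in [7], [12].

The general bound starts from fractional packings of short augmentations, as in [8]. The new step is a recursion. We sample many overlapping augmentations, show that their union contains a good matching but has few branch points, and solve this simpler instance recursively.

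Section 2 gives the model and Section 3 describes RLSA. Section 4 proves its guarantee, Section 5 proves the lower bound, and Section 6 concludes.

## 2. The Network Model

### 2.1 Network & Utility Function

The visibility graph $\mathcal G=(\mathcal N,\mathcal L)$ is simple and undirected. It has $N$ nodes and maximum degree at most $\Delta$, where $\Delta\ge2$. Each node has $d\le\Delta$ antennas.

A session is a pair $(n,c)$ of distinct nodes. In slot $t$ it admits $R_n^c(t)\in[0,R_{\max}]$ units of data at $n$ for destination $c$. For pairs that are not sessions, $R_n^c=0$. The utility is $U(\mathbf r)=\sum_{n,c}U_n^c(r_n^c)$, where each term is continuous, concave, nondecreasing and zero at zero. We write $\bar{\mathbf r}(T)=\frac1T\sum_{t<T}\mathbb E\,\mathbf R(t)$.

### 2.2 Channel

The vector $\mathbf S(t)=(s_e(t))_{e\in\mathcal L}$ takes finitely many values and is i.i.d. over slots. Its joint law is arbitrary and unknown. The links connected in a slot form a *schedule*, that is, a set with at most $d$ links at each node. This is the symmetric connection matrix of [1], with $d=\min(d^o,d^i)$.

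### 2.3 Transmission Rate

Links do not interfere. A connected link $e=\{i,j\}$ chooses powers $(p_{ij},p_{ji})$ from a finite subset of $[0,P_{\max}]^2$ that contains $(0,0)$ and may depend on $s_e$. Its rates $\mu_{ij},\mu_{ji}\in[0,\mu_{\max}]$ depend only on $s_e$ and these powers. Other links have zero power and rate. The rates assigned to destinations satisfy $\sum_c\mu_{ij}^c\le\mu_{ij}$. The general model of [1] also allows interference, which we do not treat.

### 2.4 Queue

Data are never dropped. The backlogs $Q_n^c$ and the virtual power queues $Z_n$ start at zero. We have $Q_c^c=0$ and

$$Q_n^c(t+1)\le\Big[Q_n^c(t)-\sum_j\mu_{nj}^c(t)\Big]^++\sum_i\mu_{in}^c(t)+R_n^c(t),\tag{1}$$

$$Z_n(t+1)=[Z_n(t)-P_{tot}]^++\sum_jp_{nj}(t).\tag{2}$$

A queue $X$ is mean rate stable if $\mathbb EX(t)/t\to0$. For $Z_n$, this implies that the long-run expected average power of node $n$ is at most $P_{tot}$.

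### 2.5 Utility Maximization with Limited Rounds

Let $U^*=U(\mathbf r^*)$ be the maximum of $U(\mathbf r)$ over admission rates $\mathbf r$ and stationary randomized rules that observe all of $\mathbf S(t)$, subject to

$$r_n^c+\mathbb E\sum_i\mu_{in}^c\le\mathbb E\sum_j\mu_{nj}^c\quad(n\ne c),\qquad \mathbb E\sum_jp_{nj}\le P_{tot}.\tag{3}$$

No policy that keeps all queues mean rate stable has $\limsup_T U(\bar{\mathbf r}(T))>U^*$ [2, Ch. 4].

In a *$k$-round policy*, each node observes the current states of its own links and then takes part in $k$ synchronous rounds of message exchange with its neighbors. It then points its antennas. Message size and local computation are unrestricted, as in the LOCAL model used in [6], [8].

## 3. Round-Limited Scheduling Algorithm

### 3.1 RLSA

RLSA has parameters $V\ge1$ and $0<\varepsilon\le1/16$. It differs from DLSA only in link selection.

**Data Admission**: Each session picks $R_n^c(t)\in[0,R_{\max}]$ maximizing $VU_n^c(r)-Q_n^c(t)r$.

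**Power Allocation**: Neighbors exchange queue values. With $W_{ij}=\max_c[Q_i^c-Q_j^c]^+$, each link $e=\{i,j\}$ computes

$$w_e=\max_{p_{ij},p_{ji}}\big(\mu_{ij}W_{ij}+\mu_{ji}W_{ji}-Z_ip_{ij}-Z_jp_{ji}\big)\ge0.\tag{4}$$

It uses the maximizing powers if it is connected.

**Link Selection**: Discard links of weight zero. Run the procedure of Section 3.2 if $\mathcal G$ is known to be bipartite, and that of Section 3.3 otherwise.

**Routing & Scheduling**: If $W_{ij}>0$, give the rate $\mu_{ij}$ to a destination attaining $W_{ij}$. Otherwise send nothing from $i$ to $j$.

**Queue Update**: Apply (1) and (2).

We write $\mathrm{OPT}$ for the largest weight of a schedule under (4).

Both selection procedures use the following device. Suppose that some edges are arranged in disjoint open or cyclic sequences. Each edge draws an independent uniform rank in $[0,1]$. Its *$K$-leader* is the edge of highest rank within $K$ steps, and is found in $O(K)$ rounds. The windows of two consecutive edges differ in at most two elements. If they differ at all, their union has more than $K$ elements. Hence

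$$\Pr(\text{two given consecutive edges have different $K$-leaders})\le2/K.\tag{5}$$

### 3.2 Link Selection in Bipartite Networks

**Rows**: A row $i$ consists of a set $E_i$ of links, a capacity $b_i$ and a weight $c_i\ge0$. Each node sorts its links $e_1,\dots,e_n$ by decreasing weight. For each $j\le n$ it creates the row $\{e_1,\dots,e_j\}$, with capacity $d$ and weight $w_{e_j}-w_{e_{j+1}}$, where $w_{e_{n+1}}=0$. Each link $e$ also creates the row $\{e\}$, with capacity $1$ and weight $w_e$. Define

$$u_i(x)=\sum_{e\in E_i}x_e,\qquad (Ay)_e=\frac1{w_e}\sum_{i:\,e\in E_i}c_iy_i.$$

For each $e$, the coefficients of $(Ay)_e$ are nonnegative and sum to $3$.

**Iteration**: Let $\sigma=1/90$, $I=\lceil279(1+\ln\Delta)/\varepsilon\rceil$ and $y^0=u^0=0$. Vector operations are componentwise, and $\varphi^\tau=\frac12(y^\tau)^2$. For $\tau=1,\dots,I$, compute

$$x^\tau=\frac1\Delta\exp\Big\{\sigma\Big[\tau-A(y^1+\dots+y^{\tau-1})-A(y^{\tau-1}+\varphi^{\tau-1})\Big]\Big\},\tag{6}$$

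$$u^\tau=u(x^\tau),\qquad y^\tau=\Pi\Big(\frac{u^{\tau-1}y^{\tau-1}+u^\tau-b}{u^\tau}\Big),\tag{7}$$

where $\Pi$ is projection onto $[0,1]$. Let $\bar x=\frac1I\sum_\tau x^\tau$.

**Trimming**: Each node scans its links in the sorted order and keeps only the first $d$ units of $\bar x$. Let $x_e$ be the minimum of $1$ and the amounts kept by the two ends of $e$.

**Rounding**: Put

$$J=\lceil\log_2(3\Delta/\varepsilon)\rceil,\quad \beta_j=\min(1,2^{-j}\Delta),\quad \beta=\sum_{j=1}^J\sqrt{\beta_j},\quad K_j=\lceil12\beta\sqrt{\beta_j}/\varepsilon\rceil.$$

Round each $x_e$ down to a multiple of $2^{-j}$ with $j=J$. Then, for $j=J,\dots,1$, do the following.

1. Call $e$ odd if $2^jx_e$ is odd. Each node pairs its odd links, leaving at most one unpaired. This arranges the odd links into sequences. The cyclic ones have even length because $\mathcal G$ is bipartite.
2. Each odd link draws a fair sign. It then adopts the sign drawn by its $K_j$-leader, reversed once for each step between them.
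3. An odd link increases by $2^{-j}$ if its adopted sign is positive and all links paired with it share its leader. Otherwise it decreases by $2^{-j}$.

Connect the links that end with $x_e=1$.

### 3.3 Link Selection in General Networks

**Parameters**: We may assume that $\varepsilon$ is below a small absolute constant, by decreasing it if necessary. Set

$$\Lambda=\ln(1/\varepsilon),\quad h=\big\lceil\sqrt{\Lambda/\ln\Lambda}\,\big\rceil,\quad \rho=\lceil\Lambda^3\varepsilon^{-1/h}\rceil,\quad m=\rho^h,$$

$$a=\lceil\log_2(4m+2)\rceil\ge6,\qquad \gamma=96a(a+1),\qquad q=2\gamma\rho.$$

**Antenna graph**: We reduce schedules to matchings by a weighted form of Tutte's gadget [13]. The graph $\hat{\mathcal G}$ has a vertex for each antenna and two vertices $e_i,e_j$ for each link $e=\{i,j\}$. A *middle edge* of weight $3w_e$ joins $e_i$ to $e_j$. Edges of weight $2w_e$ join $e_i$ to every antenna of $i$, and $e_j$ to every antenna of $j$. We also denote these weights by $w$.

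The maximum degree of $\hat{\mathcal G}$ is at most $\Delta+1$, and one round on $\mathcal G$ simulates one round on $\hat{\mathcal G}$. A matching *uses* link $e$ if it matches both $e_i$ and $e_j$ to antennas. The used links form a schedule.

**Augmentations**: Let $M$ be a matching in a subgraph $H$ of $\hat{\mathcal G}$. An augmentation is an alternating path or cycle $P\subseteq H$ such that $M\triangle P$ is a matching. Its gain is $g_P=w(M\triangle P)-w(M)$. It contains the $M$-edge of each of its matched vertices. A *packing* assigns values $y_P\ge0$ with $\sum_{P\ni v}y_P\le1$ at every vertex $v$.

A *branch vertex* of $H$ has degree at least $3$ in $H$. At level $j\in\{0,\dots,h\}$, edge $e$ has length

$$\ell_e=\frac1m+\frac{\mathbf 1\{e\text{ touches a branch vertex of }H\}}{\rho^j}.\tag{8}$$

An augmentation is *short* if $\sum_{e\in P\setminus M}\ell_e\le2$. It then has at most $4m+2\le2^a$ vertices.

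We can bound the number of short augmentations through a vertex. Each consists of at most two alternating walks from that vertex. A walk is determined by its number of edges, its first edge, and at most $2\rho^j$ choices of non-$M$ edges at branch vertices. So the number is at most

$$D_j=\big((4m+3)(\Delta+1)^{2\rho^j+1}\big)^2.$$

**Pack**: This multiplicative procedure, in the style of [14], acts on all short augmentations of positive gain. Define

$$\lambda_v(\theta)=\sum_{P\ni v,\ g_P\ge\theta}y_P,\qquad \pi_P=\sum_{v\in P}\int_0^{g_P}\lambda_v(\theta)^a\,d\theta.$$

Start with $y_P=1/(2D_j)$. In each of $\lceil2a\ln(2D_j)\rceil$ iterations, multiply by $1+1/a$ every $y_P$ for which $\pi_P<g_P$. Then simultaneously set to zero every $y_P$ for which $\lambda_v(g_P)>2$ at some $v\in P$. Halve the remaining values.

**Improve$_0(H,M)$**: Delete all non-$M$ edges that touch a branch vertex. Only paths and cycles remain. Compute $m$-leaders on them, and delete every non-$M$ edge adjacent to an edge with a different leader. Each remaining component has a common leader and thus at most $2m+1$ edges. Replace $M$ by a maximum-weight matching in each component.

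**Improve$_j(H,M)$, $j\ge1$**: Repeat the following $q$ times.

1. Run Pack at level $j$ for the current $M$, obtaining $y$.
2. Sample each augmentation $P$ independently with probability $y_P/\rho$. Let $H'$ be the union of the sampled augmentations.
3. Replace $M\cap H'$ by the output of Improve$_{j-1}(H',M\cap H')$.

Step 3 yields a matching, since every $M$-edge touching $H'$ belongs to $H'$.

**Selection**: Start from the matching $M_0$ of all middle edges. Apply Improve$_h$ to $\hat{\mathcal G}$ a total of $\lceil\log_2(2/\varepsilon)\rceil$ times in succession, and connect the used links.

### 3.4 Implementation of RLSA

Link selection requires $\Delta$, $d$ and $\varepsilon$. It does not require $N$, channel statistics or the two sides of a bipartition. We assume exact real arithmetic.

In Section 3.2 each message consists of $O(1)$ numbers. For example, (6) needs only two partial sums from each end of a link. In Section 3.3 the nodes enumerate short augmentations, so message size and local work can be exponential in $m$, although they do not depend on $N$.

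## 4. Performance Analysis

Let $L(t)=\frac12\sum_{n,c}Q_n^c(t)^2+\frac12\sum_nZ_n(t)^2$ and $\Theta(t)=(\mathbf Q(t),\mathbf Z(t))$. Define

$$B=N\Big(\tfrac32d^2\mu_{\max}^2+NR_{\max}^2+\tfrac12d^2P_{\max}^2+\tfrac12P_{tot}^2\Big).$$

Lemma 1 is the usual drift argument for approximate scheduling [2], [3]. Lemmas 2 and 3 treat bipartite networks, and Lemmas 4–7 treat general networks.

***Lemma 1.*** Suppose that, for every weight vector, link selection returns a schedule of expected weight at least $(1-\varepsilon)\mathrm{OPT}$. Then

$$\mathbb E\{L(t+1)-L(t)-VU(\mathbf R(t))\mid\Theta(t)\}\le B-V(1-\varepsilon)U^*.\tag{9}$$

**Proof**

Let $\Gamma$ be the selected schedule. Squaring (1) and (2), summing, and using (4) gives

$$L(t+1)-L(t)\le B+\mathbf Q\cdot\mathbf R-w(\Gamma)-P_{tot}\sum_nZ_n.$$

Every feasible action satisfies $\sum_{i,j,c}\mu_{ij}^c(Q_i^c-Q_j^c)-\sum_{i,j}Z_ip_{ij}\le\mathrm{OPT}$. Apply this to the optimal rule in (3). Since $\mathbf S(t)$ is independent of $\Theta(t)$,

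$$\mathbb E\{\mathrm{OPT}\mid\Theta\}\ge\mathbf Q\cdot\mathbf r^*-P_{tot}\sum_nZ_n.$$

The admission rule and concavity give

$$VU(\mathbf R)-\mathbf Q\cdot\mathbf R\ge VU((1-\varepsilon)\mathbf r^*)-(1-\varepsilon)\mathbf Q\cdot\mathbf r^*\ge(1-\varepsilon)(VU^*-\mathbf Q\cdot\mathbf r^*).$$

Combining these inequalities and dropping the term $-\varepsilon P_{tot}\sum_nZ_n$ proves (9). □

***Lemma 2.*** Let $\mathcal G$ be bipartite, and let $F(x)=w\cdot x-\sum_ic_i[u_i(x)-b_i]^+$. The iteration (6)–(7) satisfies

$$F(\bar x)\ge\Big(1-\frac{93(1+\ln\Delta)}I\Big)\mathrm{OPT}.$$

**Proof**

Write $\langle x,z\rangle=\sum_ew_ex_ez_e$ and $[u,y]=\sum_ic_iu_iy_i$, so that $[u(x),y]=\langle x,Ay\rangle$. The links split into $\Delta$ matchings by König's edge-coloring theorem, so

$$\sum_ew_e\le\Delta\,\mathrm{OPT}.\tag{10}$$

Let $y^*$ be the indicator of the rows with $u_i(\bar x)>b_i$. For the analysis, set $y^{I+1}=y^*$ and

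$$\delta^\tau=y^\tau-y^{\tau-1},\qquad X=\sum_{\tau=1}^I[u^\tau,(\delta^{\tau+1})^2].$$

All sums over $\tau$ below run from $1$ to $I$.

*The $y$-updates.* The projection in (7) gives, componentwise,

$$(y^*-y^\tau)(u^\tau-b)\le(y^*-y^\tau)(u^\tau y^\tau-u^{\tau-1}y^{\tau-1}).$$

By summation by parts, the right sides add up to

$$\sum_\tau u^\tau y^\tau\delta^{\tau+1}=\sum_\tau u^\tau\Big(\varphi^{\tau+1}-\varphi^\tau-\tfrac12(\delta^{\tau+1})^2\Big).$$

Put $f^\tau=1-A(y^\tau+\varphi^{\tau+1}-\varphi^\tau)$. It follows that

$$IF(\bar x)=\sum_\tau\big(\langle x^\tau,1\rangle-[u^\tau-b,y^*]\big)\ge\sum_\tau\big(\langle x^\tau,f^\tau\rangle+[b,y^\tau]\big)+\frac X2.\tag{11}$$

*The $x$-updates.* For $0\le\tau\le I$, define

$$z^\tau=\frac1\Delta\exp\big\{\sigma[\tau-A(y^1+\dots+y^\tau)-A\varphi^{\tau+1}]\big\}.$$

Then $z^\tau=z^{\tau-1}\exp(\sigma f^\tau)$. Also $z^\tau=x^\tau\exp(\alpha^\tau)$, where $\alpha^\tau=-\sigma A(\delta^\tau+\varphi^{\tau+1}-\varphi^{\tau-1})$. We have $|\alpha^\tau|\le\sigma A(2|\delta^\tau|+|\delta^{\tau+1}|)\le1$, and Cauchy–Schwarz gives

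$$(\alpha^\tau)^2\le15\sigma^2A\big((\delta^\tau)^2+(\delta^{\tau+1})^2\big).$$

Now $\exp(s)\ge1+s$ for all $s$, and $\exp(s)\le1+s+s^2$ for $|s|\le1$. Hence $z^\tau-z^{\tau-1}\le x^\tau(\sigma f^\tau+(\alpha^\tau)^2)$, and

$$\sum_\tau\langle x^\tau,f^\tau\rangle\ge\frac{\langle z^I-z^0,1\rangle}\sigma-15\sigma\sum_\tau\big[u^\tau,(\delta^\tau)^2+(\delta^{\tau+1})^2\big].\tag{12}$$

The exponent in (6) rises by at most $5.5\sigma$ per step, so $u^\tau\le2u^{\tau-1}$ for $\tau\ge2$. By (10), $[u^1,1]=3w\cdot x^1\le6\,\mathrm{OPT}$ and $\langle z^0,1\rangle\le\mathrm{OPT}$. The last sum in (12) is therefore at most $3X+6\,\mathrm{OPT}$. Since $\sigma=1/90$, the terms in $X$ cancel when (12) is inserted into (11). This leaves

$$IF(\bar x)\ge90\langle z^I,1\rangle+\sum_\tau[b,y^\tau]-91\,\mathrm{OPT}.$$

*Comparison with the optimum.* Let $x^*$ be the indicator of an optimal schedule. Then $[b,y^\tau]\ge\langle x^*,Ay^\tau\rangle$. Moreover $z^I\ge x^*\ln z^I$ componentwise, so

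$$90\langle z^I,1\rangle\ge\big(I-\tfrac32-90\ln\Delta\big)\mathrm{OPT}-\sum_\tau\langle x^*,Ay^\tau\rangle.$$

Thus $IF(\bar x)\ge(I-93-90\ln\Delta)\mathrm{OPT}$. □

***Lemma 3.*** On a bipartite graph, the procedure of Section 3.2 returns a schedule of expected weight at least $(1-\varepsilon)\mathrm{OPT}$ in $O(\varepsilon^{-1}\log^2\Delta)$ rounds.

**Proof**

During trimming, a node discards mass $[u_i(\bar x)-d]^+$ from each of its rows $i$. The weight it discards is therefore the sum of $c_i[u_i(\bar x)-d]^+$ over those rows. The link rows account for the cap $x_e\le1$ in the same way. By Lemma 2, the trimmed vector satisfies $w\cdot x\ge F(\bar x)\ge(1-\varepsilon/3)\mathrm{OPT}$. By (10), the initial rounding loses at most $\varepsilon\,\mathrm{OPT}/3$.

In stage $j$, two paired links never both increase. A node with an unpaired odd link has a load that is an odd multiple of $2^{-j}$, hence at most $d-2^{-j}$. An odd link has $2^{-j}\le x_e\le1-2^{-j}$. So $x$ remains in $[0,1]^{\mathcal L}$ with node loads at most $d$, and it ends as a schedule. For bipartite graphs these constraints define an integral polytope, so $w\cdot x\le\mathrm{OPT}$ throughout.

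By (5), an odd link increases with probability at least $\frac12(1-4/K_j)$. The expected loss in stage $j$ is thus at most

$$\frac4{K_j}\sum_{e\text{ odd}}2^{-j}w_e\le\frac4{K_j}\min\Big(w\cdot x,\ 2^{-j}\sum_ew_e\Big)\le\frac{4\beta_j}{K_j}\mathrm{OPT}.$$

These losses sum to at most $\varepsilon\,\mathrm{OPT}/3$. The number of rounds is $O(I+\sum_jK_j)=O(I+J+\beta^2/\varepsilon)$, and $\beta=O(\log\Delta)$. □

For general graphs, let $\mathrm{MP}(H)$ be the convex hull of the indicators of matchings in $H$. Edmonds' theorem [15] states that $x\in\mathrm{MP}(H)$ if and only if $x\ge0$, every vertex has load at most $1$, and every odd vertex set $O$ spans edges of total value at most $(|O|-1)/2$.

***Lemma 4.*** For every packing $y$ of augmentations of $M$ in $H$,

$$x=\mathbf 1_M+\frac23\sum_Py_P(\mathbf 1_{M\triangle P}-\mathbf 1_M)\in\mathrm{MP}(H).$$

**Proof**

An $M$-edge loses at most $2/3$, so $x\ge0$. The non-$M$ edges at any vertex carry at most $2/3$ in total, and no augmentation raises the load of a matched vertex. Hence all loads are at most $1$.

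For an odd set $O$, Edmonds' constraint reads $\psi(x)\ge1$, where

$$\psi(x)=\sum_{v\in O}\Big(1-\sum_{v'\in O}x_{vv'}\Big).$$

The function $\psi$ is affine. Its value $\psi(\mathbf 1_M)$ counts the vertices of $O$ that $M$ does not match inside $O$, and is therefore odd.

If $\psi(\mathbf 1_M)=1$, then $\psi(\mathbf 1_{M\triangle P})\ge\psi(\mathbf 1_M)$ for every $P$, so $\psi(x)\ge1$. Otherwise at least three vertices of $O$ have only non-$M$ edges inside $O$. Each contributes at least $1/3$ to $\psi(x)$, and the other contributions are nonnegative. □

***Lemma 5.*** Pack returns a packing $y$ such that $\sum_Py_Pg_P\ge\frac1{32a}\sum_{P\in\mathcal F}g_P$ for every family $\mathcal F$ of vertex-disjoint short augmentations.

**Proof**

We may assume that all gains in $\mathcal F$ are positive. During the iterations, let

$$G=\sum_Py_Pg_P,\qquad \Phi=\sum_v\int_0^\infty\lambda_v(\theta)^{a+1}d\theta.$$

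Then $\Phi=\sum_Py_P\pi_P$ and $\partial\Phi/\partial y_P=(a+1)\pi_P$. Initially $\lambda_v\le1/2$, so $\pi_P\le g_P$ and $\Phi\le G$. Within one iteration, each $\pi_P$ grows by a factor of at most $(1+1/a)^a<3$. Only variables with $\pi_P<g_P$ increase, so $\Phi\le3(a+1)G$ throughout.

Each $\pi_P$ is nondecreasing, and $y_P\ge1$ implies $\pi_P\ge g_P$. A variable raised in every iteration reaches $1$. Hence $\pi_P\ge g_P$ for all $P$ after the last iteration. We also have $\lambda^a\le2\lambda^{a+1}+2^{1-a}\lambda$ and $\sum_v\int\lambda_v\le2^aG$. Therefore

$$\sum_{P\in\mathcal F}g_P\le\sum_v\int_0^\infty\lambda_v^a\,d\theta\le2\Phi+2G\le8aG.$$

Since $\lambda_v$ is nonincreasing in $\theta$, the deleted variables contribute at most

$$\sum_v\int_0^\infty\lambda_v\mathbf 1\{\lambda_v>2\}\,d\theta\le2^{-a}\Phi\le G/2$$

to $G$. The surviving load at a vertex $v$ is at most $\lambda_v(g_P)\le2$, where $P$ is a survivor of least gain through $v$. Halving thus gives a packing of value at least $G/4$. □

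To analyze the recursion, let $\operatorname{gap}(H,M)$ be the maximum weight of a matching in $H$ minus $w(M)$. With the lengths (8), define

$$C_j(H,M)=\max\Big\{\sum_{e\in H}w_e\ell_e|x_e-x'_e|:\ x,x'\in\mathrm{MP}(H),\ w\cdot x\ge w(M),\ w\cdot x'\ge w(M)\Big\}.$$

This quantity does not increase when $w(M)$ increases. Put $\kappa_0=4$ and $\kappa_j=1+6\gamma\kappa_{j-1}$.

***Lemma 6.*** The output $M'$ of Improve$_j(H,M)$ always satisfies $w(M')\ge w(M)$, and

$$\mathbb E\operatorname{gap}(H,M')\le\tfrac12\operatorname{gap}(H,M)+\kappa_jC_j(H,M).\tag{13}$$

**Proof**

Let $M^*$ be a maximum-weight matching of $H$, and let $C$ be the value of $C_j$ at the start of the call.

For $j=0$, no $M$-edge is deleted. By (5) and (8), each other edge $e$ is deleted with probability at most $4\ell_e$. The output is optimal in the remaining graph. Its weight is therefore at least $w(M)$, and its expected gap is at most $4\sum_{e\in M^*\setminus M}w_e\ell_e\le4C$.

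Now let $j\ge1$. The weight never decreases, by induction. Consider one repetition, condition on its current matching $M$, and put $g=\operatorname{gap}(H,M)$.

*Step 1: the packing has large gain.* For each component of $M\triangle M^*$, lay its $M^*$-edges along a line, in order, as consecutive half-open intervals of lengths $\ell_e$. Place a uniformly shifted unit grid on the line. Remove from $M^*$ every edge whose interval contains a grid point, and call the resulting matching $\tilde M$. The expected weight removed is at most $\sum_{e\in M^*\setminus M}w_e\ell_e\le C$.

A run of remaining intervals has length at most $1$, and in a cycle the first and last runs may join. So the components of $M\triangle\tilde M$ are vertex-disjoint short augmentations. For some shifts their total gain is at least $g-C$. Lemma 5 gives

$$\sum_Py_Pg_P\ge\frac{g-C}{32a}.\tag{14}$$

*Step 2: the sample contains a good matching.* Call a sampled augmentation *good* if each of its vertices lies on at most $a+1$ sampled augmentations. Condition on $P$ being sampled. A fixed vertex of $P$ lies on at least $a+1$ other sampled augmentations with probability at most $\rho^{-(a+1)}\le2^{-(a+1)}$. Since $P$ has at most $2^a$ vertices, it is good with probability at least $1/2$.

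The value $1/(a+1)$ on each good augmentation defines a packing in $H'$. Lemma 4 and (14) give

$$\mathbb E\operatorname{gap}(H',M\cap H')\ge\frac2{3(a+1)}\cdot\frac1{2\rho}\sum_Py_Pg_P\ge\frac{g-C}{\gamma\rho}.\tag{15}$$

*Step 3: the sample has little branching.* Let $z_e=\sum_{P\ni e}y_P$, so that $\Pr(e\in H')\le z_e/\rho$. Suppose that $e\in H'$ touches a branch vertex of $H'$. Then it touches a branch vertex of $H$. Also, one sampled augmentation contains $e$ and a different one contains an end of $e$. By independence, this has probability at most $2z_e/\rho^2$.

Writing $\ell'$ for the level-$(j-1)$ lengths in $H'$, we obtain $\mathbb E[\ell'_e\mathbf 1\{e\in H'\}]\le2z_e\ell_e/\rho$. The point $x$ of Lemma 4 satisfies $w\cdot x\ge w(M)$ and $|x_e-\mathbf 1_M(e)|=\frac23z_e$. Hence $\sum_ew_e\ell_ez_e\le\frac32C$, and

$$\mathbb E\,C_{j-1}(H',M\cap H')\le\mathbb E\sum_{e\in H'}w_e\ell'_e\le\frac{3C}\rho.\tag{16}$$

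*Step 4: induction.* By (15), (16) and the induction hypothesis, the repetition gains in expectation at least

$$\frac{g-C}{2\gamma\rho}-\frac{3\kappa_{j-1}C}\rho=\frac{g-\kappa_jC}q.$$

If $g_0$ is the initial gap, the expected gap after $q$ repetitions is at most

$$\kappa_jC+(1-1/q)^q(g_0-\kappa_jC)\le\kappa_jC+g_0/2.\qquad\square$$

***Lemma 7.*** On any graph, the procedure of Section 3.3 returns a schedule of expected weight at least $(1-\varepsilon)\mathrm{OPT}$ in $\varepsilon^{-2}\exp(O(\sqrt{\Lambda\ln\Lambda}))\log\Delta$ rounds.

**Proof**

Let $M$ be a matching of $\hat{\mathcal G}$. Let $\omega\le\mathrm{OPT}$ be the weight of its used links. Let $\omega'$ be the weight of the links that are not used and whose middle edge is not in $M$. The gadget weights give

$$w(M)-w(M_0)\le\omega-\omega',\qquad w(M\triangle M_0)\le7(\omega+\omega').$$

Every schedule is realized by a matching with $\omega'=0$ and $w(M)-w(M_0)=\omega$. Hence $\operatorname{gap}(\hat{\mathcal G},M_0)=\mathrm{OPT}$, and the schedule of any $M$ has weight at least $\mathrm{OPT}-\operatorname{gap}(\hat{\mathcal G},M)$.

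The two inequalities also give

$$w(M\triangle M_0)\le14\,\mathrm{OPT}-7\big(w(M)-w(M_0)\big).$$

Both sides are affine in $\mathbf 1_M$, so the inequality extends to $\mathrm{MP}(\hat{\mathcal G})$. Every point of that polytope with weight at least $w(M_0)$ thus lies within weighted $\ell_1$-distance $14\,\mathrm{OPT}$ of $\mathbf 1_{M_0}$. At level $h$ we have $\ell_e\le2/m$, so $C_h(\hat{\mathcal G},M_0)\le56\,\mathrm{OPT}/m$. Iterating (13), the final expected gap is at most

$$\Big(\frac\varepsilon2+\frac{112\kappa_h}m\Big)\mathrm{OPT}.$$

Our parameters satisfy $\Lambda^{3h}/\varepsilon\le m\le(2\Lambda^3)^h/\varepsilon$, so $a=O(\Lambda)$. Also $\kappa_h\le4(7\gamma)^h$ with $\gamma=O(\Lambda^2)$. For small $\varepsilon$ this gives $224\kappa_h\le\Lambda^{3h}\le\varepsilon m$, which proves the weight bound.

Let $T_j$ be the number of rounds used by Improve$_j$, so that $T_0=O(m)$. Enumeration, sampling and each iteration of Pack take $O(m)$ rounds, because a short augmentation is connected and has $O(m)$ vertices. Since $\ln D_j=O(a\rho^j\log\Delta)$,

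$$T_j\le2\gamma\rho\,\big(T_{j-1}+O(ma^2\rho^j\log\Delta)\big).$$

Dividing by $\rho^j$ and iterating gives $T_h=O\big((2\gamma)^ha^2\rho\,m^2\log\Delta\big)$. Each of $(2\gamma)^h$, $a$, $\rho$, $\varepsilon m$ and the number of top-level calls is at most $\exp(O(\sqrt{\Lambda\ln\Lambda}))$. □

We can now state the main result.

***Theorem 1***

Consider the model of Section 2, with non-interfering links and i.i.d. state vectors of arbitrary joint law. Under RLSA all data and power queues are mean rate stable, and for every $T\ge1$,

$$U(\bar{\mathbf r}(T))\ge(1-\varepsilon)U^*-\frac BV.$$

The number of rounds in every slot is at most

$$O\big(\varepsilon^{-1}\log^2\Delta\big)\qquad\text{on bipartite graphs (Section 3.2)},$$

$$\varepsilon^{-2}\exp\Big(O\big(\sqrt{\ln(1/\varepsilon)\ln\ln(1/\varepsilon)}\big)\Big)\log\Delta\qquad\text{on arbitrary graphs (Section 3.3)}.$$

The implied constants are absolute. In particular, for $V\ge16$ and $\varepsilon=1/V$, the utility gap is at most $(U^*+B)/V$, with $O(V\log^2\Delta)$ and $V^{2+o(1)}\log\Delta$ rounds, respectively.

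**Proof**

Lemmas 3 and 7 give the round bounds and the hypothesis of Lemma 1. The steps other than link selection add $O(1)$ rounds. Taking expectations in (9) and summing over $t<T$ gives

$$\mathbb EL(T)-V\sum_{t<T}\mathbb EU(\mathbf R(t))\le TB-TV(1-\varepsilon)U^*.$$

Since $L(T)\ge0$, Jensen's inequality gives the utility bound. Since $U$ is bounded, $\mathbb EL(T)=O(T)$. Every queue therefore has expectation $O(\sqrt T)$ and is mean rate stable. □

## 5. A Ring Network

We now show that the linear dependence on $1/\varepsilon$ cannot be improved. The proof uses the familiar parity obstruction for local matching on paths (compare [16]). We apply it to long-run utility, where a policy may also store data and learn from earlier slots.

Fix $k\ge0$, and put $K=k+1$ and $\eta=1/(12K)$. Take a ring with an even number $N\ge6K+2$ of nodes, and let $d=R_{\max}=P_{\max}=P_{tot}=1$. Each link is independently down with probability $\eta$, in which case it has rate zero. A connected link that is up carries one unit in each direction at unit power. There is a session with utility $\ln(1+r)$ for each of the $2N$ ordered pairs of neighbors.

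***Theorem 2***

On this ring, every $k$-round policy that keeps the data queues mean rate stable satisfies

$$\limsup_{T\to\infty}U(\bar{\mathbf r}(T))\le\Big(1-\frac1{1296(k+1)}\Big)U^*.$$

This holds even if all nodes share randomness, know the statistics, and know the entire history of earlier slots.

**Proof**

Let $\nu$ be the maximum size of a matching of up links, and let $r_0=\mathbb E\nu/N\le1/2$. A uniformly random maximum matching serves each session at rate $r_0$, by symmetry. Every delivered unit crosses at least one link, so no rule supports a larger mean session rate. By concavity, $U^*=2N\ln(1+r_0)\le N$.

Fix a slot, and condition on the past and on all random choices of the policy. Whether a link $e$ is connected then depends only on the current states of $e$ and of the $K$ links on either side. In particular, this decision is fixed when all those links are up.

Suppose that the maximal run of up links containing $e$ extends $i$ links to the left and $j$ to the right, where $i,j\in\{K,\dots,3K-1\}$ have equal parity. The run has odd length, so it has a unique maximum matching. That matching contains $e$ exactly when $i$ is even. The fixed decision is therefore wrong for $K^2$ pairs $(i,j)$. These are disjoint events, each of probability at least $\eta^2(1-\eta)^{6K}\ge\eta^2/2$.

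Thus, with probability at least $1/288$, link $e$ lies in a run of fewer than $6K$ links on which the policy's matching is not maximum. Summing over $e$, the expected number of such runs is at least $N/(1728K)$. Each of them costs at least one link.

In every slot, the expected number of connected up links is therefore at most $N(r_0-1/(1728K))$. By mean rate stability, the mean session rate is asymptotically at most $r_0-1/(1728K)$. The function $\ln(1+r)$ is concave and has slope at least $2/3$ on $[0,1/2]$. The utility loss is thus at least

$$2N\cdot\frac23\cdot\frac1{1728K}=\frac N{1296K}\ge\frac{U^*}{1296K}.\qquad\square$$

Letting $V\to\infty$ in Theorem 1 and comparing with Theorem 2 settles the bipartite case. For each fixed $\Delta\ge2$, the worst-case relative utility loss of the best $k$-round policy over bipartite networks is $\Theta(1/k)$.

## 6. Conclusion

For non-interfering links, the stability and $O(1/V)$ utility gap of DLSA can be obtained without network-wide link selection. A relative loss $\varepsilon$ requires $\Theta(1/\varepsilon)$ rounds per slot in the worst case over bipartite graphs of bounded degree. On arbitrary graphs, $\varepsilon^{-2-o(1)}\log\Delta$ rounds suffice. We have not determined whether the exponent for arbitrary graphs can be lowered from $2$ to $1$, or whether exponent $2$ can be attained there with short messages.
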